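# Tempered Calculus beyond Riemann: When Is Integrability Independent of $t$?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock, Amid, Nielsen, Soen and Warmuth replaced addition in Riemann sums by the tempered addition $x+y+(1-t)xy$. They showed that a real function is then integrable for every $t$ or for no $t$, and that its $t$-integral is $\log_t\exp$ of its ordinary integral. We determine exactly how far this theorem extends to the Kurzweil and McShane integrals of functions with values in a complex Banach algebra. One constant $\kappa$, the norm of a triangular sum of commutators, decides the question: the dichotomy holds for the Kurzweil integral iff $\kappa=0$, and for the McShane integral iff $\kappa<\infty$. The same constant bounds the correction to the $\log_t\exp$ formula. It is finite for every group algebra $L^1(G)$, and it is finite for a $C^*$-algebra iff the irreducible representations have bounded dimension. For compact operators the dichotomy fails in both directions. In particular, some function is McShane $t$-integrable for every $t\neq1$ without being McShane integrable.

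## 1 Introduction

Quantities such as the Tsallis entropy combine over independent systems by the rule
$$x\oplus_t y:=x+y+(1-t)xy .$$
Nock, Amid, Nielsen, Soen and Warmuth [11] built an integral on this rule and used it to modify distortion measures in machine learning. Their main theorem has two parts. The first is a dichotomy: a function $f:[a,b]\to\mathbb R$ is $t$-Riemann integrable for every real $t$ as soon as it is for one. The second is the formula
$$\int_a^b f\,\mathrm d_tu=\ell_t\Big(\int_a^b f\,\mathrm du\Big),\qquad \ell_t(z):=\log_t\exp z=\frac{e^{(1-t)z}-1}{1-t},\quad \ell_1(z):=z.\tag{1}$$

This setting excludes all unbounded integrands. It also excludes matrices, operators and measures under convolution, for which $\oplus_t$ makes equally good sense. The gauge integrals of Kurzweil and McShane, taken in a Banach algebra, remove both restrictions and use the same sums. We ask when the theorem survives.

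**Our first contribution** is a necessary and sufficient condition for each of the two integrals (Theorem 1). We attach a constant $\kappa(A)\in[0,\infty]$ to a complex Banach algebra $A$ and obtain the last two rows of the following table.

| Integral | The dichotomy holds in $A$ | Reference |
|---|---|---|
| Riemann | always | [11] for real functions, Masani [10] in general |
| McShane | iff $\kappa(A)<\infty$ | Theorem 1 |
| Kurzweil | iff $\kappa(A)=0$ | Theorem 1 |

The integrand is not assumed to be bounded, measurable or integrable in norm. Formula (1) is exact when $\kappa=0$. When $0<\kappa<\infty$, it holds with an explicitly bounded correction on an explicit range of $t$.

**Our second contribution** evaluates the criterion (Theorem 2). The constant has order $\log n$ for $n\times n$ matrices and is uniformly bounded for algebras on $L^1$ spaces. We also identify the $C^*$-algebras in which it is finite.

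**Our third contribution** shows how badly the dichotomy can fail (Theorem 3). For compact operators, the set of $t$ at which a function is McShane integrable can be any interval containing $1$, or any such interval with $1$ removed. So neither of McShane integrability and McShane product integrability implies the other.

The proofs are collected in the Appendix.

## 2 Related work

For $t\ne1$, the $t$-integral of $f$ is an affine function of Volterra's product integral of $(1-t)f$. The strongest earlier results therefore come from product integration, surveyed in [14]. Masani [10] proved that a function with values in a unital Banach algebra is Riemann product integrable iff it is Riemann integrable, and that the product integral is then invertible. This contains the dichotomy of [11].

Jarník and Kurzweil [5] introduced product integrals defined by gauges. Slavík and Schwabik [16] proved that a matrix function has an invertible McShane product integral iff it is Bochner integrable. This gives the McShane dichotomy in finite dimension, and it is the result closest to ours. In infinite dimension, McShane integrability is strictly weaker than Bochner integrability. Slavík [15] studied that setting and introduced strong versions of both product integrals. Heikkilä and Slavík [4] gave integrability criteria for step functions and right regulated functions. We know of no earlier characterization of the algebras in which product integrability and ordinary integrability agree, and of no McShane product integrable function that is not McShane integrable.

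Several of our tools are borrowed. It is classical that commuting factors multiply to the exponential of a sum (see [4] for a version with step functions), and that many small loops accumulate a commutator. The Kurzweil half of Theorem 1 is a short argument from these two facts, and most of the work goes into the McShane half. There we use Magnus's differential equation [9], written with the chronological product of Agrachev and Gamkrelidze [1]. The usual convergence estimates for it assume that $\int\|f\|$ is small [2, 8], whereas this integral may be infinite here. The logarithmic growth of triangular truncation, and the use of the Hilbert matrix to exhibit it, are as in Kwapień and Pełczyński [7].

## 3 T-integration with gauges and a characterization theorem

Throughout, $A$ is a complex Banach algebra, $A^1$ is $A$ with a unit of norm one adjoined, $[x,y]:=xy-yx$, $t\in\mathbb R$ and
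$$\lambda:=1-t .$$

A *division* $D$ of $[a,b]$ consists of consecutive compact intervals $I_1,\dots,I_n$ covering $[a,b]$, with *tags* $\xi_i\in[a,b]$. A *gauge* is a function $\delta:[a,b]\to(0,\infty)$. The division is $\delta$-*fine* if $I_i\subset(\xi_i-\delta(\xi_i),\xi_i+\delta(\xi_i))$ for all $i$. McShane's integral uses all divisions. Kurzweil's uses those with $\xi_i\in I_i$. Riemann's is Kurzweil's with constant gauges only. For $f:[a,b]\to A$, put
$$S^{(t)}_D(f):=|I_1|f(\xi_1)\oplus_t\cdots\oplus_t|I_n|f(\xi_n).$$

**Definition 1.** In each of these senses, $f$ is *$t$-integrable* with $\int_a^bf\,\mathrm d_tu=L$ if $1+\lambda L$ is invertible in $A^1$ and, for each $\varepsilon>0$, some gauge $\delta$ gives $\|S^{(t)}_D(f)-L\|<\varepsilon$ for all $\delta$-fine $D$. We say that *the dichotomy holds in $A$* if every $f:[a,b]\to A$ that is $t$-integrable for one $t$ is $t$-integrable for all $t$.

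The case $t=1$ is the ordinary integral. Invertibility is the standard requirement for gauge product integrals [4, 5], and it is automatic in the Riemann sense. Without it, $f(u)=-1/u$ on $(0,1]$ would have $0$-integral $-1$.

**Definition 2.** For a finite sequence $x=(x_1,\dots,x_n)$ in $A$, let $\|x\|_w:=\max_{\epsilon_i=\pm1}\|\sum_i\epsilon_ix_i\|$. The *triangular constant* $\kappa(A)\in[0,\infty]$ is the supremum of
$$\Big\|\sum_{i<j}[x_i,y_j]\Big\|$$
over all $n$ and all $x,y\in A^n$ with $\|x\|_w,\|y\|_w\le1$.

The sequences $(x,0)$ and $(0,y)$ show that $\|[x,y]\|\le\kappa(A)\|x\|\|y\|$. Hence $\kappa(A)=0$ iff $A$ is commutative.

For McShane integrable $f$, let $\|f\|_w:=\sup_\varphi\int_a^b|\varphi\circ f|$, where $\varphi$ ranges over real-linear functionals of norm at most one. This is the Pettis norm, and it is finite (Lemma A).

**Theorem 1.** *Let $A$ be a complex Banach algebra and $\kappa=\kappa(A)$.*

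**(K)** *The dichotomy holds in $A$ for the Kurzweil integral iff $\kappa=0$. In that case (1) holds for every integrable $f$ and every $t$.*

**(M)** *The dichotomy holds in $A$ for the McShane integral iff $\kappa<\infty$. In that case, for every integrable $f$ and every $t$ with $|1-t|\,\kappa\,\|f\|_w<1/4$,*
$$\int_a^b f\,\mathrm d_tu=\ell_t\Big(\int_a^b f\,\mathrm du+R_t\Big),\qquad\|R_t\|\le3\,|1-t|\,\kappa\,\|f\|_w^2 .\tag{2}$$

*In both parts, if the condition on $\kappa$ fails, then some $f$ is $t$-integrable for $t=1$ and for no other $t$.*

(Proof in Appendix, Sections II.1 and II.2.) For scalars, (K) carries the theorem of [11] to all Lebesgue integrable functions, all convergent improper integrals on $[a,b]$ and all derivatives. When $\kappa=0$, the restriction on $t$ in (M) is void and (2) becomes (1).

## 4 Algebras and their triangular constant

The next result makes (M) usable in the common noncommutative settings. Let $M_n$ be the complex $n\times n$ matrices with the operator norm, and let $K_G$ be the complex Grothendieck constant.

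**Theorem 2.**

1. *If $A$ has real dimension $d$, then $\kappa(A)\le2+2\lceil\log_2(d^2+1)\rceil$. For $n\ge3$, $\kappa(M_{n+2})\ge(\log n-1)/\pi$. Thus $\kappa(M_n)=\Theta(\log n)$.*
2. *If $A$ is isometric as a Banach space to some $L^1(\mu)$, then $\kappa(A)\le8K_G^2$.*
3. *If $A$ is a $C^*$-algebra, then $\kappa(A)<\infty$ iff the dimensions of its irreducible representations have a finite upper bound.*

(Proof in Appendix, Section II.3.) Item 1 recovers the dichotomy of [16] and shows that the bound in (2) grows only logarithmically with the size of the matrices. Item 2 gives the dichotomy in the convolution algebra $L^1(G)$ of every locally compact group.

## 5 Prescribing the admissible $t$ for compact operators

Theorem 1 leaves room for a one-sided statement: integrability at some $t\neq1$, or at all of them, might still force integrability at $t=1$. It does not. Let $\mathcal K$ be the algebra of compact operators on complex $\ell^2$.

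**Theorem 3.** *Let $T\subseteq\mathbb R$ be any interval containing $1$. It may be bounded or not, and may or may not contain its endpoints. Each of the sets $T$ and $T\setminus\{1\}$ equals*
$$\{t\in\mathbb R: f\text{ is McShane $t$-integrable}\}$$
*for some $f:[a,b]\to\mathcal K$ that is a step function on $[a,u]$ for every $u<b$.*

(Proof in Appendix, Section II.4.) With $T=\mathbb R$, we get a function for which the ordinary integral is the only one that fails to exist.

The construction uses nilpotent operators to imitate the scalar function $\ell_t(c)$, multiplied by a weight of our choice, for any complex $c$. The last example then rests on the fact that $\ell_t(\mathrm ij)/j\to0$ as $j\to\infty$ exactly when $t\neq1$.

## 6 Discussion and conclusion

Beyond Riemann's integral, the independence of integrability from $t$ is a property of the algebra of values. For Kurzweil's integral it is commutativity. For McShane's it is a single bilinear inequality, which holds in all group algebras and fails for compact operators.

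Two questions remain. First, our proofs of (K) and of sufficiency in (M) apply unchanged to real Banach algebras, but necessity in (M) uses Cauchy's estimates, and we do not know whether it holds over the reals. Second, Theorem 3 realizes many sets of admissible $t$, and we do not claim that it lists them all.

---

# Appendix

Results stated only in the Appendix are labelled by letters.

**Contents**

- I. Conventions and helper results
- II. Proofs of the theorems: Theorem 1 (K) in II.1, Theorem 1 (M) in II.2, Theorem 2 in II.3, Theorem 3 in II.4

## I Conventions and helper results

### I.1 Divisions and step functions

Limits in $D$ are taken along gauges, as in Definition 1. We use Cousin's lemma [6]: every compact interval has a $\delta$-fine Kurzweil division. Products are ordered by increasing index. The letter $E$ denotes a finite union of intervals. Step functions have finitely many steps, and we ignore their values at the jumps when integrating them.

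For piecewise continuous $g:[a,b]\to A$, the Pettis norm $\|g\|_w$ equals $\sup\|\int\epsilon g\|$, taken over step functions $\epsilon$ with values $\pm1$, or equivalently with values in $[-1,1]$. Hence
$$\Big\|\int_Eg\Big\|\le\|g1_E\|_w\le\|g\|_w\le\int\|g\|,\qquad\|g\|_w\le2\sup_E\Big\|\int_Eg\Big\|.\tag{3}$$

If $g$ is a step function whose consecutive steps have integrals $x_1,\dots,x_n$, put
$$W(g):=e^{x_1}\cdots e^{x_n}.$$
This is the value at $b$ of the solution of $W'=Wg$, $W(a)=1$.

For a division $D$, put $f_D:=\sum_if(\xi_i)1_{I_i}$. Since $1+\lambda(x\oplus_ty)=(1+\lambda x)(1+\lambda y)$, we have
$$P_D:=1+\lambda S^{(t)}_D(f)=\prod_i\big(1+\lambda|I_i|f(\xi_i)\big).$$
For $\lambda\neq0$, $t$-integrability therefore means that $P_D$ has an invertible limit.

**Lemma A.** *Let $f:[a,b]\to A$ be arbitrary.*

1. *For sufficiently fine $D$ there are step functions $g_D$ with $P_D=W(g_D)$ and $\int\|g_D-\lambda f_D\|\to0$.*
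2. *(Splicing.) If $D,D'$ are $\delta$-fine McShane divisions, then $f_D+(f_{D'}-f_D)1_E=f_{D''}$ for some $\delta$-fine McShane division $D''$.*
3. *$f$ is McShane integrable iff $(f_D)$ is Cauchy for $\|\cdot\|_w$. In that case $\|f_D\|_w\to\|f\|_w<\infty$.*

*Proof.* 1. Let $\varepsilon\le1/2$ and $2\delta(\xi)\le\varepsilon(1+\|\lambda f(\xi)\|)^{-2}$. For $\delta$-fine $D$, the elements $z_i=\lambda|I_i|f(\xi_i)$ satisfy $\|z_i\|\le1/2$ and $\sum\|z_i\|^2\le\varepsilon(b-a)$. Take $g_D=|I_i|^{-1}\log(1+z_i)$ on $I_i$, and use $\|\log(1+z_i)-z_i\|\le\|z_i\|^2$.

2. Cut $[a,b]$ at the endpoints of $D$, $D'$ and $E$. Give the pieces in $E$ their tags from $D'$, and the other pieces their tags from $D$.

3. The "if" part follows from (3). Conversely, suppose all $\delta$-fine sums lie within $\varepsilon$ of the integral. Splicing gives $\|\int_E(f_{D'}-f_D)\|\le2\varepsilon$, so $\|f_{D'}-f_D\|_w\le4\varepsilon$ by (3). It follows that the Riemann sums $\int|\varphi\circ f_D|$ of $|\varphi\circ f|$ converge uniformly over $\|\varphi\|\le1$. This gives the last claim. ∎

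### I.2 The Magnus logarithm in the Pettis norm

In this subsection $\kappa<\infty$. For piecewise continuous $g,h$, define $(g\triangleright h)(u):=[\int_a^ug,\,h(u)]$. Then
$$\|g\triangleright h\|_w\le\kappa\|g\|_w\|h\|_w.\tag{4}$$
To see this, fix a step function $\epsilon$ with values $\pm1$ and cut $[a,b]$ into $n$ equal intervals $I_i$. The sequences $x_i=\int_{I_i}g$ and $y_j=\int_{I_j}\epsilon h$ satisfy $\|x\|_w\le\|g\|_w$ and $\|y\|_w\le\|h\|_w$. Moreover $\sum_{i<j}[x_i,y_j]=\int\epsilon\,(g\triangleright h)+O(1/n)$. Let $n\to\infty$.

**Lemma B.** *To each step function $g$ with $\kappa\|g\|_w\le1/4$ one can assign $\Omega(g)\in A$ with*
$$W(g)=e^{\Omega(g)},\qquad\Big\|\Omega(g)-\int g\Big\|\le3\kappa\|g\|_w^2 .$$
*If $\|g\|_w,\|\tilde g\|_w\le\rho$ and $\kappa\rho\le1/4$, then*
$$\|\Omega(g)-\Omega(\tilde g)\|\le3\|g-\tilde g\|_w,\tag{5}$$
$$\Big\|W(g)-W(\tilde g)-\int(g-\tilde g)\Big\|\le3\big(e^{2\kappa\rho}+e^{2\rho}-2\big)\|g-\tilde g\|_w.\tag{6}$$

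*Proof.* Let $\mathrm{ad}_Z=[Z,\cdot\,]$ and $\Phi(Z)=\sum_{k\ge0}(-\mathrm{ad}_Z)^k/(k+1)!$, as operators on $A$. We have $\|\mathrm{ad}_Z\|\le\kappa\|Z\|$. On the region $\kappa\|Z\|\le1$ this gives $\|\Phi(Z)-\mathrm{id}\|\le e-2<3/4$, so $Z\mapsto\Phi(Z)^{-1}$ is bounded and Lipschitz there.

Solve $Z'=\Phi(Z)^{-1}g$, $Z(a)=0$, for as long as $\kappa\|Z\|<1$. With $\omega=Z'$, the equation reads
$$g=\omega+\sum_{k\ge1}\frac{(-1)^k}{(k+1)!}(\omega\,\triangleright)^k\omega .\tag{7}$$

The function $\mu(u)=\|\omega1_{[a,u]}\|_w$ is continuous, vanishes at $a$, and dominates $\|Z(u)\|$. While $\kappa\mu\le1$, (4) and (7) give
$$\|(\omega-g)1_{[a,u]}\|_w\le\tfrac34\kappa\mu^2,\qquad\text{hence}\qquad\mu\le\|g\|_w+\tfrac34\kappa\mu^2 .$$
The value $\kappa\mu=1/2$ would give $1/2\le1/4+3/16$, which is false. So $\kappa\mu<1/2$ throughout, and the solution extends to $[a,b]$. The same inequalities now give $\|\omega\|_w\le2\|g\|_w$ and $\|\omega-g\|_w\le3\kappa\|g\|_w^2$.

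The formula for the derivative of the exponential yields $(e^Z)'=e^Z\,\Phi(Z)Z'=e^Zg$. Thus $\Omega(g):=Z(b)=\int\omega$ has the first two properties.

Now subtract the identities (7) for $g$ and $\tilde g$. The $k$-th term is $(k+1)$-linear in $\omega$, and $\|\omega\|_w,\|\tilde\omega\|_w\le2\rho$. Telescoping and (4) give
$$\|(\omega-\tilde\omega)-(g-\tilde g)\|_w\le\sum_{k\ge1}\frac{(k+1)(2\kappa\rho)^k}{(k+1)!}\|\omega-\tilde\omega\|_w=(e^{2\kappa\rho}-1)\|\omega-\tilde\omega\|_w .$$
Since $e^{1/2}-1<2/3$, we obtain $\|\omega-\tilde\omega\|_w\le3\|g-\tilde g\|_w$, and hence (5). Writing $\Omega=\Omega(g)$ and $\tilde\Omega=\Omega(\tilde g)$, we also obtain
$$\Big\|\Omega-\tilde\Omega-\int(g-\tilde g)\Big\|\le3(e^{2\kappa\rho}-1)\|g-\tilde g\|_w .$$
Finally $\|\Omega\|,\|\tilde\Omega\|\le2\rho$, so the exponential series gives
$$\|e^\Omega-e^{\tilde\Omega}-(\Omega-\tilde\Omega)\|\le(e^{2\rho}-1)\|\Omega-\tilde\Omega\|.$$
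Adding the last two bounds and using (5) proves (6). ∎

Fix $r>0$, depending only on $\kappa$, so small that for $\rho=2r$ we have $\kappa\rho\le1/4$ and the constant in (6) is at most $1/4$. The next lemma passes from products back to sums. It assumes no bound on $v$.

**Lemma C.** *Let $g,v$ be step functions with $\|g\|_w\le r$, and let $\eta<r/4$. If $\|W(g+v1_E)-W(g)\|\le\eta$ for every $E$, then $\|v\|_w\le4\eta$.*

*Proof.* Fix $E$ and $\sigma\in[0,1]$. Split $E$ into intervals on which $g$ and $v$ are constant, and cut each of these into $m$ equal pieces. Let $E_m$ consist of the first fraction $\sigma$ of every piece. The Lie product formula $(e^{x/m}e^{y/m})^m\to e^{x+y}$ gives $W(g+v1_{E_m})\to W(g+\sigma v1_E)$. So the hypothesis also holds for $\sigma v$.

We may assume $v\neq0$. Take $\sigma=\min(1,r/\|v\|_w)$, so that $\|g+\sigma v1_E\|_w\le2r$. By (6),
$$\Big\|\int_E\sigma v\Big\|\le\eta+\tfrac14\|\sigma v\|_w\quad\text{for every }E.$$
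By (3), $\|\sigma v\|_w\le2\eta+\frac12\|\sigma v\|_w$. Hence $\|\sigma v\|_w\le4\eta<r$, which forces $\sigma=1$. ∎

### I.3 Localization

Here $\kappa$ may be infinite. Let $\mathcal F_\delta$ be the set of functions $\lambda f_D$, where $D$ is a $\delta$-fine McShane division.

**Lemma D.** *Let $f$ be McShane $t$-integrable with $t\neq1$.*

1. *There are a gauge $\delta_0$ and $B<\infty$ such that $\|W(h1_J)^{\pm1}\|\le B$ for all $h\in\mathcal F_{\delta_0}$ and all intervals $J$.*
2. *For each $\eta>0$ there is a gauge $\delta$ such that $\|W(h1_J)-W(h'1_J)\|\le\eta$ for all $h,h'\in\mathcal F_\delta$ and all intervals $J$.*

*Proof.* Let $P=\lim P_D$, and suppose that $\|P_D-P\|\le\varepsilon$ for all $\delta$-fine $D$. Cutting each interval of $D$ into $m$ equal parts with the same tag preserves fineness. Letting $m\to\infty$ gives
$$\|W(h)-P\|\le\varepsilon\qquad(h\in\mathcal F_\delta).\tag{8}$$

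Let $\delta_0$ correspond to $\varepsilon=1/(2\|P^{-1}\|)$. Then $W(h)^{\pm1}$ is bounded on $\mathcal F_{\delta_0}$. Fix $h_0\in\mathcal F_{\delta_0}$, and let $J^-,J^+$ be the parts of $[a,b]$ to the left and right of $J$. By splicing,
$$W(h_01_{J^-})\,W(h1_J)\,W(h_01_{J^+})=W(h'')\quad\text{for some }h''\in\mathcal F_{\delta_0}.$$
The outer factors and their inverses have norm at most $\exp\int\|h_0\|$. This proves item 1.

For item 2, take $\delta\le\delta_0$ in (8). Splicing $h'$ into $h$ on $J$ gives
$$\big\|W(h1_{J^-})\big(W(h1_J)-W(h'1_J)\big)W(h1_{J^+})\big\|\le2\varepsilon .$$
So the middle factor has norm at most $2\varepsilon B^2$. ∎

### I.4 Staircases

Fix $a=a_0<a_1<\cdots\to b$ and let $J_n=(a_{n-1},a_n)$. The *staircase* of a sequence $(x_n)_{n\ge1}$ in $A$ is the function equal to $x_n/|J_n|$ on $J_n$, and to $0$ on $C=\{b,a_0,a_1,\dots\}$.

A gauge is *adapted* if $(\xi-\delta(\xi),\xi+\delta(\xi))\subset J_n$ whenever $\xi\in J_n$. Every gauge dominates an adapted one. Let $\theta_n(D)$ be the total length of the intervals of $D$ tagged in $J_n$, divided by $|J_n|$.

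**Lemma E.** *Consider McShane divisions that are fine for an adapted gauge $\delta$.*

1. *We have $\theta_n(D)\in[0,1]$, and only finitely many of these numbers are nonzero. For each $n$, $\theta_n(D)\to1$ along gauges.*
2. *Let $n_1\le n_2$, $a_{n_1-1}>b-\delta(b)$ and $s\in[0,1)$. Some $\delta$-fine $D$ has $\theta_n(D)=s$ for $n_1\le n\le n_2$.*

*Proof.* 1. Intervals tagged in $J_n$ lie in $J_n$. The rest of $J_n$ is covered by intervals tagged in $C$. Their total length is at most $2\sum_{\xi\in C}\delta(\xi)$, which can be made arbitrarily small.

2. For $n_1\le n\le n_2$, choose a compact subinterval of $J_n$ of length $s|J_n|$ (none if $s=0$). Divide these subintervals and $[a,a_{n_1-1}]$ by Cousin's lemma. Give all remaining intervals the tag $b$. ∎

### I.5 Vectors from the Hilbert matrix

We write $u^*v$ for the inner product, and $pq^*$ for the operator $\xi\mapsto(q^*\xi)p$.

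**Lemma F.** *Let $n\ge3$ and $\rho_n=(\log n-1)^{-1/2}$. Any $n$-dimensional Hilbert space contains vectors $u_1,\dots,u_n\neq0$ and $v_1,\dots,v_n$ with the following properties. The numbers $K_{ij}=u_i^*v_j$ satisfy $K_{ii}=0$, $K_{ij}>0$ for $i<j$, and $\sum_{i<j}K_{ij}=1$. For all $s\in\mathbb C^n$,*
$$\Big\|\sum s_iu_i\Big\|\le\rho_n\max|s_i|,\qquad\Big\|\sum s_jv_j\Big\|\le\pi\rho_n\max|s_j| .$$

*Proof.* Let $H_{ij}=1/(j-i)$ for $i\neq j$, and $H_{ii}=0$. Hilbert's inequality [3] says that $\|H\|\le\pi$. Also
$$h:=\sum_{i<j}H_{ij}=\sum_{d=1}^n\frac{n-d}{d}\ge n(\log n-1).$$
With an orthonormal basis $(\zeta_i)$, take $u_i=h^{-1/2}\zeta_i$ and $v_j=h^{-1/2}\sum_iH_{ij}\zeta_i$. ∎

## II Proofs of the theorems

### II.1 Proof of Theorem 1 (K)

All divisions in this subsection are Kurzweil divisions.

**Sufficiency.** Let $A$ be commutative and $\lambda\ne0$. Write $\sigma_D=\lambda S^{(1)}_D(f)$. By Lemma A.1, $P_D\,e^{-\sigma_D}\to1$. If $f$ is integrable, it follows that $P_D\to\exp(\lambda\int f)$. This gives $t$-integrability and (1).

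Conversely, let $f$ be $t$-integrable. Then $e^{\sigma_D}$ has an invertible limit. So for each $\varepsilon>0$ there is a gauge $\delta_\varepsilon$ with
$$\|e^{\sigma_D-\sigma_{D'}}-1\|\le\varepsilon$$
for all $\delta_\varepsilon$-fine $D,D'$. The same bound holds for divisions of $[a,u]$, because we can append one fine division of $[u,b]$ to both.

Over divisions of $[a,u]$, the nets $e^{\sigma_D}$ and $e^{-\sigma_D}$ are therefore eventually bounded and Cauchy. So $e^{\sigma_D}$ has an invertible limit $P(u)\in1+A$, where $P(a)=1$, and
$$\|e^{\sigma_D}P(u)^{-1}-1\|\le\varepsilon\quad\text{for all $u$ and all $\delta_\varepsilon$-fine divisions $D$ of }[a,u].\tag{9}$$

Suppose $[u,v]$ is $\delta_\varepsilon$-fine with tag $\xi\in\{u,v\}$. Append it to divisions of $[a,u]$ and pass to the limit in (9). This gives $\|P(u)e^{\lambda(v-u)f(\xi)}P(v)^{-1}-1\|\le\varepsilon$. Hence $P$ is continuous from both sides at every $\xi$. Since $A$ is commutative, adding local logarithms produces a continuous $F:[a,b]\to A$ with $F(a)=0$ and $P=e^F$.

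Let $\varepsilon\le1/8$. Choose $\delta\le\delta_\varepsilon$ so that, in every $\delta$-fine division with intervals $I_i=[u_{i-1},u_i]$, each term
$$d_i=\lambda|I_i|f(\xi_i)-\big(F(u_i)-F(u_{i-1})\big)$$
has norm at most $1/2$. By (9), the sums $z_j=d_1+\dots+d_j$ satisfy $\|e^{z_j}-1\|\le\varepsilon$.

For $\|z\|\le1$ we have $\|e^z-1\|\ge(3-e)\|z\|\ge\|z\|/4$. So $\|z_{j-1}\|\le4\varepsilon$ implies first $\|z_j\|\le1$ and then $\|z_j\|\le4\varepsilon$. By induction, $\|\sigma_D-F(b)\|\le4\varepsilon$. Thus $f$ is integrable, and the dichotomy follows.

**Necessity.** Suppose $[x,y]\neq0$. Let block $m$ consist of $m^2$ repetitions of $(x/m,\,y/m,\,-x/m,\,-y/m)$. Let $f$ be the staircase of the concatenated blocks. It takes values in a two-dimensional space, and $\int_a^uf\to0$ as $u\to b$. Hake's theorem [6] states that a convergent improper Kurzweil integral is a Kurzweil integral. So $f$ is integrable.

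Suppose $P_D\to P$, with $P$ invertible, for some $\lambda\neq0$. For $u<b$, $f$ is a step function on $[a,u]$, so the products over divisions of $[a,u]$ converge to $W(\lambda f1_{[a,u]})$. When $u>b-\delta(b)$, we may append $[u,b]$ with tag $b$, which contributes the factor $1$. Hence $W(\lambda f1_{[a,u]})\to P$ as $u\to b$. Since $P$ is invertible, $W(\lambda f1_{[u,v]})\to1$ as $u,v\to b$.

Choose $s\in(0,1]$ with $\exp(s\lambda^2[x,y])\neq1$. The first $\lfloor sm^2\rfloor$ repetitions in block $m$ contribute
$$\Big(1+\frac{\lambda^2[x,y]}{m^2}+O(m^{-3})\Big)^{\lfloor sm^2\rfloor}\longrightarrow\exp(s\lambda^2[x,y]).$$
This is a contradiction. ∎

### II.2 Proof of Theorem 1 (M)

**From $t=1$ to every $t$.** Let $\kappa<\infty$, let $f$ be integrable, and let $\lambda\neq0$. By Lemma A, $(g_D)$ is Cauchy for $\|\cdot\|_w$. Choose $D_0$ with $\|g_D-g_{D_0}\|_w\le r/2$ for all sufficiently fine $D$. Cut $[a,b]$ into finitely many intervals $J$ with $\int_J\|g_{D_0}\|\le r/2$.

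Then $\|g_D1_J\|_w\le r$, and by (5) each net $\Omega(g_D1_J)$ has a limit $\Omega_J$. Therefore
$$P_D=\prod_Je^{\Omega(g_D1_J)}\longrightarrow\prod_Je^{\Omega_J}.$$
The limit is invertible, so $f$ is $t$-integrable.

If $|\lambda|\kappa\|f\|_w<1/4$, then eventually $\kappa\|g_D\|_w\le1/4$, and no cutting is needed. By Lemma B, $\Omega(g_D)$ converges to some $\Omega$ with $\|\Omega-\lambda\int f\|\le3\kappa\lambda^2\|f\|_w^2$. The $t$-integral equals $(e^\Omega-1)/\lambda=\ell_t(\Omega/\lambda)$. This is (2).

**From one $t\neq1$ to $t=1$.** Let $\kappa<\infty$ and let $f$ be $t$-integrable. Take $\delta_1$ from Lemma D.2 with $\eta=r/8$, and fix $h_1\in\mathcal F_{\delta_1}$. Cut $[a,b]$ into $N$ intervals $J$ with $\int_J\|h_1\|\le r/2$.

For $h\in\mathcal F_{\delta_1}$, apply Lemma C with $g=h_11_J$ and $v=(h-h_1)1_J$. Its hypothesis holds because, by splicing, $g+v1_E=h''1_J$ for some $h''\in\mathcal F_{\delta_1}$. We get $\|v\|_w\le r/2$. Thus $\|h1_J\|_w\le r$ for every $h\in\mathcal F_{\delta_1}$ and each of the $N$ intervals.

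Now let $0<\eta<r/4$, and take $\delta\le\delta_1$ from Lemma D.2. For $h,h'\in\mathcal F_\delta$, apply Lemma C again, with $g=h1_J$ and $v=(h'-h)1_J$. Summing over $J$ gives $\|h'-h\|_w\le4N\eta$. Since $N$ does not depend on $\eta$, the net $(f_D)$ is Cauchy. By Lemma A.3, $f$ is integrable. This completes the proof of sufficiency.

**Necessity.** Let $\kappa=\infty$. We claim that for all $\rho,M>0$ some finite sequence $y$ satisfies
$$\|y\|_w\le\rho,\qquad\Big\|\prod_ie^{y_i}\Big\|>M .$$
Suppose not, and let $\|x\|_w\le1$. The entire function $z\mapsto\prod_ie^{zx_i}$ is then bounded by $M$ on $|z|\le\rho$. Its coefficient of $z^2$ is
$$\tfrac12\Big(\sum_ix_i\Big)^2+\tfrac12Q(x),\qquad Q(x):=\sum_{i<j}[x_i,x_j].$$
Cauchy's estimate and homogeneity give $\|Q(x)\|\le(1+2M/\rho^2)\|x\|_w^2$ for every $x$. For arbitrary $x,y$ we have the identity
$$2\sum_{i<j}[x_i,y_j]=\frac{Q(x+y)-Q(x-y)}2+\Big[\sum_ix_i,\sum_jy_j\Big]-\sum_i[x_i,y_i].$$
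With independent uniform signs $\epsilon_i$, the last term satisfies
$$\Big\|\sum_i[x_i,y_i]\Big\|=\Big\|\mathbb E\Big[\sum_i\epsilon_ix_i,\sum_j\epsilon_jy_j\Big]\Big\|\le2\|x\|_w\|y\|_w.\tag{10}$$
So the right side of the identity is uniformly bounded for $\|x\|_w,\|y\|_w\le1$. This contradicts $\kappa=\infty$ and proves the claim.

Choose $y^{(m)}$ with $\|y^{(m)}\|_w\le4^{-m}$ and $\|\prod_i\exp y^{(m)}_i\|>m$. Let $(x_n)$ be the concatenation of the blocks
$$2y^{(1)},\ -2y^{(1)},\ 2^2y^{(2)},\ -2^2y^{(2)},\ \dots$$
and let $f$ be its staircase. For adapted gauges, $S_D^{(1)}(f)=\sum_n\theta_n(D)x_n$. The norms $\|\cdot\|_w$ of the blocks are summable, so these sums converge by Lemma E.1. Thus $f$ is integrable.

Suppose that $f$ is $t$-integrable for some $t\neq1$. Take $\delta_0$ and $B$ from Lemma D.1, with $\delta_0$ adapted. For large $m$, consider the block $\operatorname{sign}(\lambda)2^my^{(m)}$, and let $J$ be the interval it occupies. Apply Lemma E.2 to this block with $s=2^{-m}/|\lambda|<1$. The resulting division satisfies
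$$W(\lambda f_D1_J)=\prod_i\exp y_i^{(m)}.$$
So $m<B$ for all large $m$, a contradiction. ∎

### II.3 Proof of Theorem 2

For the upper bounds, let $\|x\|_w,\|y\|_w\le1$.

**Item 1.** An Auerbach basis of the real space $A$ provides functionals $\varphi_1,\dots,\varphi_d$ of norm one with $\|z\|\le\sum_s|\varphi_s(z)|$ for all $z$. Hence $\sum\|x_i\|\le d$ and $\sum\|y_j\|\le d$. Give the index $i$ the label
$$L(i)=\Big\lfloor d\sum_{k<i}\|x_k\|\Big\rfloor\in\{0,\dots,d^2\},$$
which is nondecreasing in $i$.

For fixed $j$, the indices $i<j$ with $L(i)=L(j)$ satisfy $\sum\|x_i\|<1/d$. So the pairs with equal labels contribute at most $2$ in norm.

For the pairs with $L(i)<L(j)$ we use the Rademacher–Menshov dyadic splitting. Classify them by the most significant binary digit at which the two labels differ. There are at most $\lceil\log_2(d^2+1)\rceil$ classes. Each class contributes $\sum_\nu[X_\nu,Y_\nu]$, where $\nu$ runs over binary prefixes of one fixed length. Here $X_\nu$ is the sum of the $x_i$ whose label starts with $\nu0$, and $Y_\nu$ is the sum of the $y_j$ whose label starts with $\nu1$. The index sets are disjoint, so $\|X\|_w,\|Y\|_w\le1$. By (10), each class contributes at most $2$. This proves the upper bound.

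For the lower bound, take orthonormal $p,q\in\mathbb C^{n+2}$ and apply Lemma F in their orthogonal complement. Put $x_i=pu_i^*$ and $y_j=v_jq^*$. Then $[x_i,y_j]=K_{ij}\,pq^*$, so $\sum_{i<j}[x_i,y_j]$ has norm $1$. On the other hand, $\|x\|_w\|y\|_w\le\pi\rho_n^2$.

**Item 2.** We use the factorization form of Grothendieck's theorem [12]. If a finite complex matrix $X$ has norm at most $c$ as a bilinear form on $\ell^\infty\times\ell^\infty$, then $X_{is}=\alpha_iU_{is}\beta_s$, where $\alpha,\beta$ are nonnegative unit vectors of $\ell^2$ and $U$ has operator norm at most $cK_G$.

By density, we may assume that $x_i=\sum_sX_{is}\chi_s$ and $y_j=\sum_sX'_{js}\chi_s$, where the $\chi_s$ are normalized indicators of finitely many disjoint sets. Splitting complex multipliers into real and imaginary parts shows that $X$ and $X'$ have bilinear norm at most $2$. Factor them as above, and put $N_{ij}=\alpha_i\alpha_j'1_{i<j}$. The Hilbert–Schmidt norm of $N$ is at most $1$. Since $\|[\chi_s,\chi_{s'}]\|\le2$, the Cauchy–Schwarz inequality gives
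$$\Big\|\sum_{i<j}[x_i,y_j]\Big\|\le2\sum_{s,s'}\beta_s\beta'_{s'}\big|(U^{\mathsf T}NU')_{ss'}\big|\le2\|U^{\mathsf T}NU'\|_{HS}\le8K_G^2 .$$

**Item 3.** Irreducible representations are contractive and together determine the norm. If they all have dimension at most $n$, then $\kappa(A)\le\kappa(M_n)<\infty$.

For the converse we use Glimm's lemma, in the form given in [13]: if $A$ has an irreducible representation of dimension at least $n$, then there is a nonzero $*$-homomorphism $C_0((0,1],M_n)\to A$. Its image is isometrically isomorphic to $C_0(X,M_n)$ for some nonempty relatively closed $X\subset(0,1]$.

Choose $\psi\in C_0(X)$ of norm one. The map $z\mapsto\psi z$ is a linear isometry on $M_n$. So is $z\mapsto\psi^2z$, and $[\psi z,\psi z']=\psi^2[z,z']$. Hence $\kappa(A)\ge\kappa(M_n)$. If this holds for every $n$, item 1 gives $\kappa(A)=\infty$. ∎

### II.4 Proof of Theorem 3

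The key step imitates a scalar product $\prod_s(1+\alpha\theta_s)$ along a nilpotent direction. In the next two lemmas, operators act on an infinite-dimensional complex Hilbert space.

**Lemma G.** *Let $\alpha\in\mathbb C$, $k\ge1$ and $R,\eta>0$. Let $Y$ be an operator of rank one with $Y^2=0$. There are finite-rank operators $x_1,\dots,x_N$ with $x_\nu^2=0$, and random indices $\iota_1,\dots,\iota_k\in\{1,\dots,N\}$, such that for all $\theta\in\mathbb C^N$ with $\max|\theta_\nu|\le R$,*
$$\Big\|\prod_{\nu=1}^N(1+\theta_\nu x_\nu)-1-\mathbb E\Big[\prod_{l=1}^k(1+\alpha\theta_{\iota_l})-1\Big]Y\Big\|\le\eta .\tag{11}$$

*Proof.* We use induction on $k$, for all $Y$ and $\eta$ simultaneously. For $k=1$, take $N=1$ and $x_1=\alpha Y$.

Assume the statement for $k$. Write $Y=pq^*$, so that $q^*p=0$. Put $M=(1+|\alpha|R)^k+1$, and choose $n\geq 3$ with $M\rho_n(\|p\|+\pi\|q\|)\le\eta/2$. Apply Lemma F in a subspace orthogonal to $p$ and $q$. Set
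$$w_i=\sum_{j>i}K_{ij},\qquad w'_j=\sum_{i<j}K_{ij},\qquad U_i=p\,(u_i+w_iq)^*,\qquad V_j=(v_j+w_j'p)\,q^* .$$
Orthogonality gives, for all $i$ and $j$,
$$U_iU_j=V_iV_j=V_jU_i=0,\qquad U_iV_j=K_{ij}Y .$$
In particular, every product of three of these operators vanishes. So for scalars with $|s_i|,|s_j'|\le M$,
$$\begin{aligned}\prod_{i=1}^n(1+s_iU_i)(1+s_i'V_i)&=1+\sum_is_iU_i+\sum_js'_jV_j+\sum_{i<j}K_{ij}s_is'_j\,Y\\&=1+\sum_{i<j}K_{ij}\big((1+s_i)(1+s_j')-1\big)Y+\Delta,\end{aligned}\tag{12}$$
where $\Delta=\sum_is_i\,pu_i^*+\sum_js_j'\,v_jq^*$. By Lemma F, $\|\Delta\|\le\eta/2$.

For each $i$, apply the induction hypothesis to $U_i$ with an error $\eta'$ to be chosen. This gives a list $\mathcal L_i$ of operators and $k$ random indices into it. Form the list
$$\mathcal L_1,\ \alpha V_1,\ \mathcal L_2,\ \alpha V_2,\ \dots,\ \mathcal L_n,\ \alpha V_n .$$
All its members have finite rank and square zero.

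Given $\theta$, let $s_i$ be the expectation in (11) for the list $\mathcal L_i$. Let $s_j'$ be $\alpha$ times the variable attached to $\alpha V_j$. Then $|s_i|,|s'_j|\le M$. The product over $\mathcal L_i$ is within $\eta'$ of $1+s_iU_i$. The number of factors in (12) and the bounds on their norms do not depend on $\eta'$. So for small enough $\eta'$, the full product is within $\eta/2$ of the left side of (12), uniformly in $\theta$.

Define $k+1$ random indices as follows. Draw a pair $i<j$ with probability $K_{ij}$. Then draw the $k$ indices of $\mathcal L_i$, and append the position of $\alpha V_j$. For these indices, the expectation in (11) equals $\sum_{i<j}K_{ij}((1+s_i)(1+s_j')-1)$. By (12), the statement holds for $k+1$. ∎

**Lemma H.** *Let $c\in\mathbb C$, $\gamma>0$ and $m\ge1$. There are finite-rank operators $x_1,\dots,x_N$ of square zero such that $\Sigma_t(\theta):=\theta_1x_1\oplus_t\dots\oplus_t\theta_Nx_N$ satisfies, whenever $|1-t|\le m$,*
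$$\sup_{\theta\in[0,1]^N}\|\Sigma_t(\theta)\|\le\mu(t)+\frac1m,\qquad\sup_{0\le s<1}\|\Sigma_t(s,\dots,s)\|\ge\mu(t)-\frac1m,$$
*where $\mu(t):=\gamma\max_{0\le s\le1}|\ell_t(cs)|$.*

*Proof.* Fix a rank-one operator $Y$ with $Y^2=0$ and $\|Y\|=\gamma$. Choose $k$ so large that
$$\gamma\,\Big|\prod_{l=1}^k\Big(1+\frac{cz_l}k\Big)-\exp\Big(\frac ck\sum_{l=1}^kz_l\Big)\Big|\le\frac12\qquad\text{whenever }\max|z_l|\le m .$$
Apply Lemma G with $\alpha=c/k$, $R=m$ and $\eta=1/2$. Put $\bar\theta=k^{-1}\sum_l\theta_{\iota_l}$. For fixed $\theta\in[0,1]^N$, the entire function
$$G(z)=\prod_\nu(1+z\theta_\nu x_\nu)-1-\mathbb E\big[e^{zc\bar\theta}-1\big]Y$$
vanishes at $0$ and has norm at most $1$ on $|z|\le m$. By the Schwarz lemma, $\|G(z)/z\|\le1/m$ on this disk, including at the removable singularity $z=0$. At $z=\lambda$ this says
$$\big\|\Sigma_t(\theta)-\mathbb E[\ell_t(c\bar\theta)]\,Y\big\|\le1/m .$$
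Both bounds follow, since $\bar\theta\in[0,1]$ always, and $\bar\theta=s$ when $\theta=(s,\dots,s)$. ∎

**A criterion for integrability.** Let $(c_m,\gamma_m)_{m\ge1}$ be any sequence of parameters. Split $\ell^2$ into mutually orthogonal infinite-dimensional subspaces $\mathcal H_m$. Let block $m$ be given by Lemma H for $(c_m,\gamma_m,m)$, acting on $\mathcal H_m$ and vanishing on its complement. Denote its data by $\Sigma^{(m)}_t$ and $\mu_m(t)$. Let $f$ be the staircase of the concatenated blocks. We claim that
$$f\text{ is McShane $t$-integrable}\iff\mu_m(t)\to0 .\tag{13}$$

If $x^2=0$, then $sx\oplus_ts'x=(s+s')x$. Also, operators from different blocks multiply to zero. So for adapted gauges, $S^{(t)}_D(f)$ is the block-diagonal operator
$$S^{(t)}_D(f)=\operatorname{diag}_m\ \Sigma_t^{(m)}\big(\theta^{(m)}(D)\big),$$
where $\theta^{(m)}(D)$ collects the numbers $\theta_n(D)$ of block $m$.

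Suppose $\mu_m(t)\to0$. By Lemma H, the $m$-th diagonal block tends to $0$ as $m\to\infty$, uniformly in $D$. By Lemma E.1, each fixed block converges along gauges. So the sums converge in norm to the compact operator $L=\operatorname{diag}_m\Sigma_t^{(m)}(1,\dots,1)$. The blocks of $1+\lambda L$ are products of invertible operators $1+\lambda x_n$, and they tend to the identity. Hence $1+\lambda L$ is invertible, with inverse in $1+\mathcal K$.

Conversely, suppose the sums converge. Given $\varepsilon>0$, take an adapted gauge for which any two fine sums differ by at most $\varepsilon$. For all large $m$ and all $s\in[0,1)$, Lemma E.2 provides fine divisions with $\theta^{(m)}=(s,\dots,s)$ and with $\theta^{(m)}=0$. Comparing their sums on $\mathcal H_m$ gives $\|\Sigma_t^{(m)}(s,\dots,s)\|\le\varepsilon$. So $\mu_m(t)\le\varepsilon+1/m$ for all large $m$. This proves (13).

**Choice of parameters.** For $j\ge1$ we have
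$$\max_{0\le s\le1}|\ell_t(\pm js)|=\int_0^je^{\pm\lambda v}\,\mathrm dv .$$
Also, $\max_{0\le s\le 1}|\ell_t(\mathrm ijs)|$ is at most $2/|\lambda|$ for $\lambda\neq0$, and equals $j$ for $\lambda=0$. This gives the following sets.

| $c_j$ | $\gamma_j$ | Set of $\lambda$ with $\mu_j\to0$ |
|---|---|---|
| $0$ | $1$ | $\mathbb R$ |
| $\pm j$ | $j^{-2}e^{-\beta j}$, with $\beta\ge0$ | $\{\pm\lambda\le\beta\}$ |
| $\pm j$ | $e^{-\beta j}$, with $\beta>0$ | $\{\pm\lambda<\beta\}$ |
| $\mathrm ij$ | $1/j$ | $\{\lambda\neq0\}$ |

Interleaving finitely many parameter sequences intersects their sets. The interval $1-T$ contains $0$, so it is either $\mathbb R$ or an intersection of at most two half-lines from the table. By (13), the corresponding $f$ realizes $T$. Interleaving the last row as well realizes $T\setminus\{1\}$. ∎
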